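\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\xv}{\mathcal{X}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\af}{\mathfrak{a}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Imm}{Im}

\begin{document}
\title{A sharp product bound for the smallest singular value of Vandermonde matrices with narrow clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

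\begin{abstract}
We consider Vandermonde matrices with $N+1$ rows whose nodes on the unit circle are $\Delta$-separated and form clusters of at most $\ell\ge2$ points, at mutual distance at least $\theta$. Assuming that $(N+2)\theta/2\pi$ exceeds the critical value $\ell$ by a sufficiently large absolute constant, we bound the squared smallest singular value from below by
$\Delta^{2\ell-2}(2\ell-1)^{-1}\binom{2\ell-2}{\ell-1}^{-3}\prod_{j=2-\ell}^{\ell}(N+2-2\pi j/\theta)$,
times a factor which does not depend on the number of clusters and tends to $1$ as the cluster diameters become small relative to $1/N$. The bound is asymptotically attained, as $\Delta\to0$, by $K$ equally spaced equispaced clusters whenever $K$ divides $N+2$. It follows from a sharp inequality for exponential sums with polynomial coefficients. Corresponding lower bounds are given for generalized prolate matrices and for the other singular values.
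\end{abstract}

\maketitle

\section{Introduction}

Let $\xv=\{x_1,\dots,x_s\}$ be a set of distinct points of $\TT=\RR/2\pi\ZZ$, and let
\[
\VV_N(\xv):=\bigl[e^{itx_j}\bigr]_{0\le t\le N}^{1\le j\le s}.
\]
The smallest singular value of this matrix measures how stably a measure on $\xv$ is determined by $N+1$ consecutive Fourier coefficients. It is therefore a basic quantity in super-resolution \cite{BDGY1,Don,LL,Moi}.

Suppose that the nodes are $\Delta$-separated and form clusters of at most $\ell$ points, of diameter at most $\tau\Delta$, lying at least $\theta$ apart. Batenkov and Goldman \cite[Theorem 2.2]{BG} proved that
\begin{equation}\label{eq:BG}
\sigma_{\min}(\VV_N(\xv))\ge c\sqrt N\Bigl(\frac{N\Delta}{32\pi e}\Bigr)^{\ell-1}
\qquad\text{if}\qquad \frac{c'(\ell)s}{\theta}\le N\le\frac{c''(\ell)}{s\tau\Delta}.
\end{equation}
They raised two problems: to remove $s$ from the hypotheses, and to close the gap between the constants in the upper and lower bounds. Separation conditions free of $s$ have since been found \cite{CLZ,Li}, with constants that are either unspecified or not optimal. This paper is about the second problem.

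The relevant parameters are
\begin{equation}\label{eq:params}
T:=\frac{(N+2)\theta}{2\pi},\qquad \varepsilon:=N\tau\Delta,
\end{equation}
which measure the gaps and the diameters against the Rayleigh length. The value $T=\ell$ is critical: if $(N+2)/K\le\ell$, then $K$ full clusters give more columns than rows. We prove (Theorem \ref{thm:main}) that, for $\ell\geq 2$, $T\ge\ell+C$ and $\varepsilon\le1$,
\begin{equation}\label{eq:intro}
\sigma_{\min}^2(\VV_N(\xv))\ge\Bigl(1-C\varepsilon\log\frac{\ell}{\varepsilon}\Bigr)
\frac{\Delta^{2\ell-2}}{(2\ell-1)\binom{2\ell-2}{\ell-1}^3}\prod_{j=2-\ell}^{\ell}\Bigl(N+2-\frac{2\pi j}{\theta}\Bigr),
\end{equation}
where $C$ is an absolute constant. For $K$ equally spaced equispaced clusters with $K\mid N+2$, the ratio of the two sides tends to $1$ as $\Delta\to0$ (Theorem \ref{thm:sharp}). For these parameters \eqref{eq:intro} thus gives the best constant itself, for each fixed $\ell$ and $N$, and not only its exponential rate in $\ell$. The formula joins two classical results. The product reduces for $\ell=1$ to a bound of Beurling--Selberg type \cite{AB,Moi}, and the factor in front of it is Slepian's constant for one equispaced cluster \cite{Sle}.

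The core of the paper is an exact inequality for the limit in which each cluster has collapsed to a point (Theorem \ref{thm:confluent}). To prove it we minimize over the coefficients and the nodes together. At a minimizer a certain Wronskian has at most double poles, and its residues are determined by the Lagrange multipliers of the separation constraints. This Wronskian is the normal derivative of a subharmonic function in the upper half-plane. Green's formula then compares the minimizer with the periodic configuration, for which everything is explicit. The passage to actual clusters is by interpolation with trigonometric polynomials.

Section \ref{sec:results} contains the statements, Sections \ref{sec:prior} and \ref{sec:disc} discuss them, and Section \ref{sec:proofs} contains the proofs. The other singular values are treated in Section \ref{sec:spectrum}.

\section{Main results}\label{sec:results}

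We write $d(x,x')=\min_{n\in\ZZ}|x-x'-2\pi n|$ for the distance on $\TT$. Throughout, $\ell\ge2$, and on the circle $0<\theta\le2\pi$. The quantities $T,\varepsilon$ are those of \eqref{eq:params}, and $C_1,C_2,\dots$ are positive absolute constants. Put
\[
b_\ell:=\binom{2\ell-2}{\ell-1},\qquad
E_\ell(N,\theta):=\prod_{j=2-\ell}^{\ell}\Bigl(N+2-\frac{2\pi j}{\theta}\Bigr).
\]

\begin{theorem}\label{thm:confluent}
There is $C_1$ such that the following holds whenever $T\ge\ell+C_1$. Let $\xi_1,\dots,\xi_K\in\TT$ satisfy $d(\xi_j,\xi_k)\ge\theta$ for $j\ne k$. Let $p_k$ be complex polynomials of degree at most $\ell-1$, and let $a_k$ be the coefficient of $t^{\ell-1}$ in $p_k$. Then
\begin{equation}\label{eq:confluent}
\sum_{t=0}^N\Bigl|\sum_{k=1}^Kp_k(t)e^{it\xi_k}\Bigr|^2\ge\frac{E_\ell(N,\theta)}{(2\ell-1)\,b_\ell^2}\sum_{k=1}^K|a_k|^2 .
\end{equation}
If $\theta=2\pi/K$ and $K\mid N+2$, then equality holds for $\xi_k=2\pi k/K$ and suitable $p_k$ with $|a_k|=1$.
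\end{theorem}

We use the cluster model of \cite{BG}, phrased in terms of a partition.

\begin{definition}[Clustered configuration]
Let $\Delta>0$ and $\tau\ge\ell-1$. A set $\xv\subset\TT$ of $s$ points is a $(\Delta,\theta,s,\ell,\tau)_\TT$-clustered configuration if it is a disjoint union of nonempty sets $\cl_1,\dots,\cl_K$, each of at most $\ell$ points, such that
\begin{enumerate}
\item $\Delta\le d(x,x')\le\tau\Delta$ for distinct $x,x'$ in the same $\cl_k$;
\item $d(x,x')\ge\theta$ for $x,x'$ in different sets $\cl_k$.
\end{enumerate}
A $(\Delta,\theta,s,\ell,\tau)_\RR$-clustered configuration is a subset of $\RR$ with the same properties for the distance $|x-x'|$; in this case any $\theta>0$ is allowed.
\end{definition}

\begin{theorem}\label{thm:main}
There are $C_2,C_3$ such that every $(\Delta,\theta,s,\ell,\tau)_\TT$-clustered configuration with $T\ge\ell+C_2$ and $\varepsilon\le1$ satisfies
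\begin{equation}\label{eq:main}
\sigma_{\min}^2(\VV_N(\xv))\ge\Bigl(1-C_3\,\varepsilon\log\frac{\ell}{\varepsilon}\Bigr)\frac{E_\ell(N,\theta)}{(2\ell-1)\,b_\ell^3}\,\Delta^{2\ell-2}.
\end{equation}
\end{theorem}

To see that the constant cannot be increased, consider
\[
\xv_{K,\Delta}:=\{2\pi k/K+j\Delta:\ 1\le k\le K,\ 0\le j\le\ell-1\}.
\]
For small $\Delta$ this is a clustered configuration with $\tau=\ell-1$ and $\theta=2\pi/K-(\ell-1)\Delta$.

\begin{theorem}\label{thm:sharp}
Let $K\mid N+2$ and $(N+2)/K>\ell+C_2$. Then
\[
\lim_{\Delta\to0}\frac{\sigma_{\min}^2(\VV_N(\xv_{K,\Delta}))}{\Delta^{2\ell-2}}=\frac{E_\ell(N,2\pi/K)}{(2\ell-1)\,b_\ell^3}.
\]
If $T_0:=(N+2)/K>\ell+C_2$ is not an integer, the lower and upper limits lie between the right-hand side and $(T_0+\ell-1)/(T_0-\ell)$ times the right-hand side.
\end{theorem}

In the form \eqref{eq:BG}, Theorem \ref{thm:main} reads as follows.

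\begin{corollary}\label{cor:exp}
There are $C_4,C_5$ such that every $(\Delta,\theta,s,\ell,\tau)_\TT$-clustered configuration with $T\ge\ell+C_2$ and $\varepsilon\le C_4/\log\ell$ satisfies
$\sigma_{\min}(\VV_N(\xv))\ge C_5\sqrt N\,(N\Delta/4e)^{\ell-1}$.
\end{corollary}

For $\xv\subset\RR$, the generalized prolate matrix is $\GG(\xv):=\bigl[\frac12\int_{-1}^1e^{it(x_j-x_k)}dt\bigr]_{j,k=1}^s$.

\begin{theorem}\label{thm:prolate}
Every $(\Delta,\theta,s,\ell,\tau)_\RR$-clustered configuration with $\theta\ge\pi(\ell+C_2)$ and $\varepsilon':=2\tau\Delta\le1$ satisfies
\[
\lambda_{\min}(\GG(\xv))\ge\Bigl(1-C_3\,\varepsilon'\log\frac{\ell}{\varepsilon'}\Bigr)\frac{(2\Delta)^{2\ell-2}}{(2\ell-1)\,b_\ell^3}\prod_{j=2-\ell}^{\ell}\Bigl(1-\frac{\pi j}{\theta}\Bigr).
\]
\end{theorem}

\section{Prior art}\label{sec:prior}

For $\ell=1$, the Beurling--Selberg minorant gives $\sigma^2_{\min}\ge N-2\pi/\theta+O(1)$; see Moitra \cite{Moi} and Aubel and B\"olcskei \cite{AB}. The continuous version goes back to Montgomery and Vaughan \cite{MV}. Since $E_1(N,\theta)=N+2-2\pi/\theta$, Theorem \ref{thm:confluent} is the counterpart of these inequalities for multiple frequencies.

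For one equispaced cluster on the line, Slepian's asymptotics \cite{Sle} (see \cite[(3.1)]{BG}) state that
$\lambda_{\min}(\GG)\sim(2\Delta)^{2\ell-2}/((2\ell-1)b_\ell^3)$ as $\Delta\to0$. Theorem \ref{thm:prolate} gives this value as a lower bound when $\theta\to\infty$. Exponential rates for contiguous Fourier submatrices were studied by Barnett \cite{Bar}, and were determined in the square case by Shah and Urschel \cite{SU}.

For several clusters, the order $\sqrt N(N\Delta)^{\ell-1}$ was established in \cite{BDGY1,BDGY2,KN,LL}. Kunis and Nagel \cite{KN} have $4\pi e$ in place of $32\pi e$ in \eqref{eq:BG}, but their condition on $\theta$ deteriorates as $\Delta\to0$. The two closest later results are the following; both assume $(N+1)\Delta\le2\pi$ and that the clusters are narrower than the gaps. Li \cite[Corollary 1]{Li} proved
\[
\sigma_{\min}\ge\frac{\pi}{2e}\sqrt{\frac{N+1}{12s}}\Bigl(\frac{(N+1)\Delta}{24\sqrt2\,\pi e}\Bigr)^{\ell-1}
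\qquad\text{if}\quad N+1\ge6s,\quad \frac{(N+1)\theta}{2\pi}\ge3\ell .
\]
Chen, Lin and Zhang \cite[Theorem 1.2]{CLZ} proved $\sigma_{\min}\ge\sqrt{N+1}\,(c(N+1)\Delta)^{\ell-1}$ with an unspecified $c>0$. They require that $N+1\ge4s$ and that neighboring clusters be at least $|\cl_k|+|\cl_{k+1}|+2$ Rayleigh lengths $2\pi/(N+1)$ apart. Independence of $s$ is therefore not new here. These two theorems also allow wider clusters than ours, and the second adapts to the individual cluster sizes. What Theorem \ref{thm:main} adds is the exact constant, together with a configuration that attains it, at separations within an additive constant of the critical one.

Several ingredients of the proofs come from elsewhere. Exploiting identities satisfied by an extremal vector is the method of \cite{MV}, developed further by Preissmann and L\'ev\^eque \cite{PL}. Optimization over the underlying set also appears in the work of Abreu and Speckbacher on band-limited concentration \cite{AS}. The function $\psi$ of Section \ref{sec:periodic} is the classical Darboux solution of the P\"oschl--Teller equation. Bounding $\sigma_{\min}$ through interpolating polynomials follows \cite{Don,KN,LL}, and the averaging in Section \ref{sec:transfer} is a form of the IMS localization used for Schr\"odinger operators.

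\section{Discussion}\label{sec:disc}

It was suggested in \cite{BG} that well-separated clusters may be treated one at a time. Theorem \ref{thm:sharp} shows what this costs. Fix an integer $T>\ell+C_2$, take $N+2=KT$, and let $\Delta\to0$ and then $K\to\infty$. The ratio of $\sigma^2_{\min}$ for $\xv_{K,\Delta}$ to $\sigma^2_{\min}$ for one of its clusters tends to $\prod_{j=2-\ell}^{\ell}(1-j/T)$. If $\ell\to\infty$ and $T/\ell^{3/2}\to t\in(0,\infty)$, this product tends to $\exp(-1/(3t^2))$. So gaps of about $\ell$ Rayleigh lengths suffice for a single-exponential bound, whereas the single-cluster constant is recovered only beyond $\ell^{3/2}$ Rayleigh lengths.

Some questions remain open. We have not computed $C_1$, and we do not know whether \eqref{eq:confluent} holds for all $T>\ell$. For $T\ge\ell+1$, the size of $C_1$ matters only in Proposition \ref{prop:gap}. For non-integer $T$ we do not claim that the constant is optimal, beyond the factor in Theorem \ref{thm:sharp}. Finally, \eqref{eq:main} is informative only when $\varepsilon\log(\ell/\varepsilon)$ is small, and we do not identify the exact minimizer for a fixed $\Delta>0$.

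\section{Proofs}\label{sec:proofs}

We put $m=\ell-1\ge1$. The letters $c,C$ denote positive absolute constants which may change from line to line. Functions of $z=x+iy$ are also written as functions of $(x,y)$, and $\nabla^2$ is the Laplacian.

\subsection{Preliminaries on the periodic problem}\label{sec:periodic}

Let $M=T-1$ and assume $M\ge\ell+1$. Put
\begin{equation}\label{eq:rw}
r=\ell^2/M^2,\qquad w=\sqrt{1-r},\qquad\text{so that}\qquad Mw^2\ge M-\ell\ge1 .
\end{equation}
Define
\[
\psi(z)=\prod_{j=1}^m\frac{2}{\sqrt{M^2-j^2}}\cdot\Bigl(\frac{d}{dz}-\frac m2\cot\frac z2\Bigr)\cdots\Bigl(\frac{d}{dz}-\frac12\cot\frac z2\Bigr)e^{iMz/2},
\qquad U(z)=\frac{|\psi(z)|^2}{4M|\sin(z/2)|^2}.
\]
Thus $\psi$ is $e^{iMz/2}$ times a polynomial of degree $m$ in $\cot(z/2)$, and this polynomial has a nonzero limit as $y\to+\infty$. By induction on $m$,
\begin{equation}\label{eq:PT}
4\psi''+\bigl(M^2-m(m+1)u\bigr)\psi=0,\qquad u:=\sin^{-2}(z/2).
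\end{equation}
With $\psi^*(z)=\overline{\psi(\bar z)}$ we have $\psi(-z)=(-1)^m\psi^*(z)$. Hence $U$ is even and $2\pi$-periodic in $x$. Set
\[
\beta(x)=-\partial_y\log U(x,0),\qquad\beta_*=\beta(\pi),\qquad q(y)=-\partial_y^2\log U(\pi,y).
\]

\begin{lemma}\label{lem:U}
\begin{enumerate}
\item[(a)] $\psi$ has no zeros in $y\ge0$, and $U(z)\sim\kappa^{-1}|z|^{-2\ell}$ as $z\to0$, where
\[
\kappa=\frac{1}{(2m)!\,b_\ell}\prod_{j=-m}^m(M+j).
\]
\item[(b)] The function $\beta$ is real-analytic, vanishes to order $2m$ at $0$, and has $\beta'>0$ on $(0,\pi)$. On the real axis,
\begin{equation}\label{eq:Ulow}
\beta U=\frac{1}{4\sin^2(x/2)},\qquad
\frac{\beta(x)}{\beta_*}\ge\frac{U(\pi)}{U(x)}\ge1-\frac{\cos^2(x/2)}{w^2}\ge1-\frac{(x-\pi)^2}{4w^2}.
\end{equation}
\item[(c)] We have $\beta_*\ge Mw$. The function $q$ is positive and integrable on $[0,\infty)$, and
\begin{equation}\label{eq:q}
q(y)\ge c\Bigl(1+\frac{rMy}{w+y}\Bigr),\qquad0\le y\le1 .
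\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\psi(x+iy_0)=0$ with $|x|\le\pi$ and $y_0\ge0$. Multiplying \eqref{eq:PT} by $\bar\psi$ and integrating along the vertical ray gives
\[
\int_{y_0}^\infty\Bigl(4|\psi'|^2+\bigl(M^2-m(m+1)u\bigr)|\psi|^2\Bigr)dy=0 .
\]
If $0<|x|<\pi$, this is impossible because $\Imm u$ has a fixed nonzero sign for $y>0$. If $x\in\{0,\pm\pi\}$, it is impossible because $u\le1$.

The product $\rho=\psi\psi^*$ is an even polynomial in $\cot(z/2)$, so $\rho=\sum_{j=0}^m\rho_ju^j$. Letting $y\to+\infty$ shows that $\rho_0=1$ and that the constant Wronskian $\psi^*\psi'-\psi(\psi^*)'$ equals $iM$. As a product of two solutions of \eqref{eq:PT}, $\rho$ satisfies
\[
\rho'''+\bigl(M^2-m(m+1)u\bigr)\rho'-\tfrac12m(m+1)u'\rho=0 .
\]
Since $(u^j)''=j(j+\frac12)u^{j+1}-j^2u^j$, comparing coefficients gives, for $0\le j<m$,
\[
0<\frac{\rho_{j+1}}{\rho_j}=\frac{2j+1}{2j+2}\cdot\frac{(m-j)(m+j+1)}{M^2-(j+1)^2}\le\frac{\ell^2-(j+1)^2}{M^2-(j+1)^2}\le r .
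\]
In particular $4^m\rho_m=(2m)!\,b_\ell/\prod_{j=1}^m(M^2-j^2)=M/\kappa$, which proves (a).

On the real axis $-\partial_y|\psi|^2=2\Imm(\bar\psi\psi')=M$, so $\beta=M/\rho$. The polynomial $(1-ru)\rho$ in $u$ has no positive coefficient except the constant one, so it decreases for $u\ge1$. Hence
\[
\frac{U(\pi)}{U(x)}=\frac{\rho|_{u=1}}{u\rho}\ge\frac{1-ru}{u(1-r)}=1-\frac{\cos^2(x/2)}{w^2},
\]
and (b) follows.

For (c), let $Q(y)=M^2-m(m+1)\cosh^{-2}(y/2)$. The function $\psi(\pi+iy)$ is a decaying solution of the real equation $4\psi_{yy}=Q\psi$, hence a constant multiple of a real function. So $\gamma(y)=-\partial_y\log|\psi(\pi+iy)|^2$ satisfies
\[
2\gamma'=\gamma^2-Q,\qquad\gamma(0)=\beta_*,\qquad\gamma(\infty)=M,\qquad q=\gamma'+\tfrac12\cosh^{-2}(y/2).
\]
Differentiating the first relation and integrating from infinity, we get
\begin{equation}\label{eq:gamma}
\gamma'(y)=\frac12\int_y^\infty Q'(t)\exp\Bigl(-\int_y^t\gamma\Bigr)dt>0 .
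\end{equation}
Thus $q$ is positive and integrable, and $\gamma\ge\sqrt Q\ge M\max(w,\tanh(y/2))$. As $Q'(t)\le M^2t/2$, for $0\le y\le2$ we obtain
\[
\gamma'(y)\le\frac{M^2}{4}\Bigl(\frac y{\gamma(y)}+\frac1{\gamma(y)^2}\Bigr)\le\frac{3M+w^{-2}}4\le M .
\]
It follows that $\gamma(0)^2\le M^2w^2+\ell+2M\le4M^2w^2$, and that $\gamma(t)\le M(2w+t)$ on $[0,2]$. Now let $y\le1$ and $a=1/(M(w+y))\le w$. For $t\in[y,y+a]$ we have $\gamma(t)\le3/a$ and $Q'(t)\ge c\ell^2y$. Hence \eqref{eq:gamma} gives $\gamma'(y)\ge c\ell^2ya$, which proves \eqref{eq:q}.
\end{proof}

We next construct the Green function of the boundary condition $\partial_y=\beta$. Let $\Lambda$ be the Fourier multiplier $|n|$ on $\TT$, that is, $-\partial_y$ of the bounded harmonic extension. Let $g$ solve $(\Lambda+\beta)g=\delta_0$, so that
\begin{equation}\label{eq:weak}
\int_\TT g\,\Lambda\varphi+\int_\TT\beta g\varphi=\varphi(0),\qquad\varphi\in C^\infty(\TT).
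\end{equation}
Explicitly, $g=g_0+g_1$, where $g_0=-\pi^{-1}\log|1-e^{ix}|$ and $(\Lambda+\beta)g_1=(2\pi)^{-1}-\beta g_0$. The operator $\Lambda+\beta$ is coercive on $H^{1/2}(\TT)$, and $\beta g_0\in H^2(\TT)$. So $g_1$ exists, is even and belongs to $H^3(\TT)$. The Poisson integral $G$ of $g$ is therefore $-\pi^{-1}\log|1-e^{iz}|$ plus a function which is $C^2$ up to the boundary, and $\partial_yG=\beta G$ on $\RR\setminus2\pi\ZZ$. Put
\[
V(x)=\frac{g(x)}{U(x)}=4\sin^2(x/2)\,\beta(x)g(x),\qquad g_*=g(\pi),\qquad V_*=V(\pi).
\]
The function $V$ is bounded and is $O(x^2)$ at $0$. By periodization and \eqref{eq:weak} with $\varphi=1$,
\begin{equation}\label{eq:Vper}
\int_\RR\frac{V(x)}{x^2}\,dx=\int_\TT\beta g=1,\qquad\int_\RR V(x)\Bigl(\frac1{x-2\pi}-\frac1x\Bigr)dx=0 .
\end{equation}

\begin{lemma}\label{lem:G}
We have $G(x,y)\ge G(\pi,y)>0$, the function $G(\pi,\cdot)$ is concave, and
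\begin{equation}\label{eq:Glin}
G(\pi,y)\le g_*(1+\beta_*y)\quad(y\ge0),\qquad G(\pi,y)\ge c\,g_*(1+\beta_*y)\quad(0\le y\le w).
\end{equation}
\end{lemma}

\begin{proof}
In the variable $e^{iz}$, the function $G$ is harmonic in the unit disc and tends to $+\infty$ at the point $1$. Its minimum is attained at another boundary point, where $\beta G=\partial_yG>0$ by Hopf's lemma. Thus $G>0$.

In the half-strip $0<x<\pi$, $y>0$, the harmonic function $G_x$ vanishes on the vertical sides and at infinity, and $\limsup G_x\le0$ at the origin. A positive maximum would lie on the bottom side. There we would have $\partial_yG_x=\beta G_x+\beta'G>0$, which is impossible at a maximum. So $G_x\le0$ in the half-strip. This gives $G(x,y)\ge G(\pi,y)$ and $G_{yy}(\pi,y)=-G_{xx}(\pi,y)\le0$. Concavity gives the first bound in \eqref{eq:Glin}. Being positive and concave, $G(\pi,\cdot)$ is also nondecreasing.

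Fix a smooth $\varphi_0\ge0$ supported in $[-1,1]$ with integral $1$, and let $\varphi(x)=\varphi_0((x-\pi)/w)$. For the operator $\Lambda$ on the line, scaling gives $|\Lambda\varphi(x)|\le Cw/(w^2+(x-\pi)^2)$. By \eqref{eq:Ulow}, by \eqref{eq:weak} for the periodization of $\varphi$, and by Poisson's formula,
\[
\tfrac34w\beta_*g_*\le\int_\RR\beta g\varphi=-\int_\RR g\,\Lambda\varphi\le CG(\pi,w).
\]
By concavity $G(\pi,y)\ge c\beta_*g_*y$ for $y\le w$. Together with $G(\pi,y)\ge g_*$ this gives the second bound.
\end{proof}

The last preliminary compares $V_*$ with averages of $V$. Let
\[
\chi=\inf_{t>0}\frac t{V_*}\int_0^\infty V(\pi+x)e^{-tx}dx .
\]

\begin{lemma}\label{lem:chi}
We have $\chi\ge w/9$. Moreover, for every $\eta>0$ there is $r_0>0$, depending only on $\eta$, such that $\chi\ge1-\eta$ whenever $r\le r_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Ulow} and $g\ge g_*$,
\begin{equation}\label{eq:Vlow}
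V(\pi+x)\ge V_*\bigl(1-x^2/(4w^2)\bigr).
\end{equation}
By periodicity, the expression under the infimum is at least $\frac34(1-e^{-tw})/(1-e^{-2\pi t})\ge3w/(8\pi)\geq w/9$.

For the second claim, take any sequence of pairs $(\ell,M)$ with $r\to0$. We must show that $\liminf\chi\ge1$. Along the sequence $w\to1$ and $\beta_*\ge Mw\to\infty$. Put $\bar g=\int_\TT g$. For a trigonometric polynomial $\phi$, \eqref{eq:weak} gives
\begin{equation}\label{eq:Vtest}
\int_\TT V\phi=-\int_\TT g\,\Lambda\bigl((2-2\cos x)\phi\bigr).
\end{equation}
In particular $\int_\TT V\le2\bar g$. By \eqref{eq:Ulow}, $V/g\ge4\beta_*(1-w^{-2}\cos^2(x/2))$, which tends to infinity uniformly on compact subsets of $\TT\setminus\{0\}$. Hence $g\,dx/\bar g\to\delta_0$ weakly. Taking $\phi=e^{inx}$ in \eqref{eq:Vtest}, we find that $\bar g^{-1}\int_\TT Ve^{inx}\to|n+1|+|n-1|-2|n|$. Thus $V\,dx/\bar g\to dx/\pi$ weakly. Integrating \eqref{eq:Vlow} over arbitrarily short fixed intervals around $x=0$ now gives $\limsup V_*/\bar g\le1/\pi$.

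Since $V$ is even and periodic,
\[
t\int_0^\infty V(\pi+x)e^{-tx}dx=\int_{-\pi}^\pi V(x)\frac{t\cosh tx}{2\sinh\pi t}\,dx .
\]
For $0<t\le t_0$ these kernels have integral $1$ and form a precompact family in $C(\TT)$. So the integral equals $(1+o(1))\bar g/\pi\ge(1-o(1))V_*$, uniformly in such $t$. For $t\ge t_0$ it is at least $V_*(1-1/(2w^2t_0^2))$ by \eqref{eq:Vlow}. As $t_0$ is arbitrary, the claim follows.
\end{proof}

\subsection{Widening a gap}\label{sec:gap}

Let $\delta\ge0$ and $J=[\pi,\pi+\delta]$. For a function $f$ which is even and $2\pi$-periodic in $x$, define on $0\le x\le2\pi+\delta$
\[
\widehat f(x,y)=\begin{cases}f(x,y),&x\le\pi,\\ f(\pi,y),&x\in J,\\ f(x-\delta,y),&x\ge\pi+\delta.\end{cases}
\]
Consider the bilinear form
\begin{equation}\label{eq:form}
\af(H,\varphi)=\iint_{y>0}\bigl(\nabla H\cdot\nabla\varphi+q(y)\mathbf 1_J(x)H\varphi\bigr)\,dx\,dy+\int_{y=0}\widehat\beta H\varphi\,dx .
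\end{equation}
We call a locally Lipschitz function $H$ on $\{0<x<2\pi+\delta,\ y\ge0\}$ a \emph{supersolution} if $\af(H,\varphi)\ge0$ for every Lipschitz $\varphi\ge0$ with compact support in this set. This is the weak form of the inequalities $-\nabla^2H+q\mathbf 1_JH\ge0$ in $y>0$ and $\partial_yH\le\widehat\beta H$ on $y=0$.

The function $\widehat G$ is $C^1$, satisfies the boundary condition with equality, and has $\nabla^2\widehat G\le0$ by Lemma \ref{lem:G}. So it is a supersolution. We use the term $q$ to lower it near $J$.

\begin{proposition}\label{prop:gap}
There is $C_1\ge2$ such that for $T\ge\ell+C_1$ and every $\delta\ge0$ there is a supersolution $H_\delta$ with the following properties. It is symmetric under $x\mapsto2\pi+\delta-x$, it satisfies $0\le H_\delta\le\widehat G$, it equals $\widehat G$ outside $[\pi-1,\pi+\delta+1]\times[0,1]$, and $H_0=G$. Moreover, $V_\delta(x)=H_\delta(x,0)/\widehat U(x,0)$ satisfies
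\begin{equation}\label{eq:laplace}
\int_0^{2\pi+\delta}V_\delta(x)e^{-tx}dx\le\bigl(1-e^{-t(2\pi+\delta)}\bigr)\int_0^\infty V(x)e^{-tx}dx,\qquad t>0 .
\end{equation}
\end{proposition}

\begin{proof}
For $\delta=0$, \eqref{eq:laplace} is an identity, so let $\delta>0$. Put
\[
I=\int_0^\delta e^{-tx}dx\le\delta,\qquad \mathcal R=\int_0^\pi(V-V_\delta)\,dx .
\]
Use $V_\delta\le\widehat V$ to the right of $J$, and $e^{-tx}\ge e^{-t\pi}$ to its left. The left side of \eqref{eq:laplace} minus the right side is then at most
\[
e^{-t\pi}\Bigl(\int_JV_\delta e^{-t(x-\pi)}dx-\mathcal R-tI\int_0^\infty V(\pi+x)e^{-tx}dx\Bigr).
\]
It therefore suffices to achieve
\begin{equation}\label{eq:goal}
\int_JV_\delta(x)e^{-t(x-\pi)}dx\le\mathcal R+\chi V_*I .
\end{equation}

\emph{Step 1: subtracting a potential.} Let $h=w/8$, $\delta'=\min(\delta,h)$ and $\Sigma=J\times[h,2h]$. Define
\[
\Gamma(\varrho)=\int_{\min(\varrho,4h)}^{4h}e^{-2v/h}\frac{dv}v,\qquad
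\omega(z)=\frac1{h\delta'}\iint_\Sigma\Gamma(|z-\zeta|)\,dA(\zeta),
\]
where $dA$ is area measure. The function $\omega$ is $C^1$, and it vanishes if $y\ge w$ or $\operatorname{dist}(x,J)\ge w/2$. We have $0\le\omega\le C$, because each vertical segment of $\Sigma$ contributes at most $Ch$ to the integral, and the segments which contribute fill a width of at most $8\delta'$. For $\pi-h\le x\le\pi+\delta$, a part of $\Sigma$ of area $h\delta'$ lies within $3h$ of $(x,0)$, so $\omega(x,0)\ge\Gamma(3h)=c$. Also $\partial_y\omega\ge0$ on $y=0$, since $\Gamma$ is nonincreasing.

For $\zeta\in\Sigma$, $y>0$ and $0<\varrho=|z-\zeta|<4h$,
\[
\nabla^2\bigl[(1+\beta_*y)\Gamma(\varrho)\bigr]=2|\Gamma'(\varrho)|\Bigl(\frac{1+\beta_*y}h-\beta_*\frac{y-\Imm\zeta}\varrho\Bigr)\ge0,
\]
because $y>\Imm\zeta$ implies $y>h$. The circle $\varrho=4h$ contributes a positive measure to this Laplacian, and the center contributes $-2\pi(1+\beta_*y)\delta_\zeta$. Hence, for $\alpha>0$, the function $G_1=\alpha g_*(1+\beta_*y)\omega$ satisfies
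\[
\nabla^2G_1\ge-\frac{2\pi\alpha}{h\delta'}\,g_*(1+\beta_*y)\mathbf 1_\Sigma,\qquad
\partial_yG_1\ge\beta_*G_1\ge\widehat\beta G_1\quad\text{on }y=0 .
\]
On $\Sigma$ we have $q\ge c(1+rM)$ by \eqref{eq:q}. Take
\[
\alpha=c_0\min\bigl(1,(1+rM)h\delta'\bigr)
\]
with a small absolute constant $c_0$. By Lemma \ref{lem:G}, $G_1\le\widehat G/2$ and $\nabla^2G_1+q\mathbf 1_J\widehat G/2\ge0$. Therefore $H=\widehat G-G_1$ is a positive supersolution. By \eqref{eq:Ulow}, every choice of $H_\delta\le H$ gives
\begin{equation}\label{eq:gain}
V_\delta\le(1-c\alpha)V_*\quad\text{on }J,\qquad\mathcal R\ge c\alpha hV_* .
\end{equation}

\emph{Step 2: small $r$.} Suppose $r\le1/2$ and take $H_\delta=H$. Then $h\ge c$ and $\alpha\ge c\min(1,\delta)$. Since $I\le\delta$, we have $\alpha(I+h)\ge cI$. So \eqref{eq:gain} yields
\[
\int_JV_\delta e^{-t(x-\pi)}dx-\mathcal R\le(1-c_1)V_*I
\]
with an absolute constant $c_1>0$. By Lemma \ref{lem:chi} there is an absolute $r_0\in(0,1/2]$ such that $\chi\ge1-c_1$ for $r\le r_0$. This proves \eqref{eq:goal} for $r\le r_0$.

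\emph{Step 3: $r>r_0$.} By \eqref{eq:rw}, $Mw^2\ge C_1-1$, and no constant chosen so far depends on $C_1$. By \eqref{eq:gain}, $\mathcal R\ge c_2V_*\min(h,r_0Mh^2\delta')$ with an absolute $c_2\in(0,1]$. Hence, for large $C_1$,
\begin{equation}\label{eq:R}
\mathcal R\ge V_*\min(c_2h,\delta).
\end{equation}
Define $\nu$ by $6/\nu=\min(c_2h,w/9)$, so that $\nu w\ge 54$ is an absolute constant. By Lemma \ref{lem:U}(c), increasing $C_1$ once more, we have
\begin{equation}\label{eq:nu}
\nu\le\beta_*,\qquad q(y)\ge2\nu^2\quad\text{for }1/(2\nu)\le y\le1 .
\end{equation}

Let $\eta=\arctan(\nu/\beta_*)\le\pi/4$. Let $S(v)=\sin v$ for $0\le v\le\pi/2$, and $S(v)=\cosh(v-\pi/2)$ for $v\ge\pi/2$. On $J\times[0,1]$ define
\[
B(x,y)=3g_*\frac{S(\nu y+\eta)}{\sin\eta}\Bigl(e^{-\nu(x-\pi)}+e^{-\nu(\pi+\delta-x)}+\frac2\nu\Bigr).
\]
Then $\partial_yB=\beta_*B$ on $y=0$. Where $\nu y+\eta<\pi/2$ we have $\nabla^2B\le0$. Elsewhere $y\ge1/(2\nu)$, and $\nabla^2B\le2\nu^2B\le qB$ by \eqref{eq:nu}. We also have $\sin\eta\le\eta\le\nu/\beta_*$, $S(v)\ge v/3$ for all $v\ge0$, and $S(v)\ge v^2/5$ for $v\ge\pi/2$. Consequently
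\[
\frac{S(\nu y+\eta)}{\sin\eta}\ge\frac{1+\beta_*y}3,\qquad\frac{S(\nu+\eta)}{\sin\eta}\ge\frac{\nu(1+\beta_*)}5 .
\]
By \eqref{eq:Glin}, $B\ge\widehat G\ge H$ on the vertical sides and on the top of the rectangle.

Let $H_\delta=\min(H,B)$ on the rectangle and $H_\delta=H$ elsewhere. This is a supersolution by the usual pasting argument. Indeed, let $\vartheta_n=\min(1,n(H-H_\delta))$, and add the inequalities $\af(H,(1-\vartheta_n)\varphi)\ge0$ and $\af(B,\vartheta_n\varphi)\ge0$. The terms containing $\nabla\vartheta_n$ add up to $-\iint\varphi\nabla(H-B)\cdot\nabla\vartheta_n\le0$. Dropping them and letting $n\to\infty$ gives $\af(H_\delta,\varphi)\ge0$.

On $J$ we have $V_\delta\le V_*\min(1,B(x,0)/g_*)$. Therefore
\[
\int_JV_\delta e^{-t(x-\pi)}dx\le V_*\min(\delta,6/\nu)+(6/\nu)V_*I\le\mathcal R+\chi V_*I,
\]
by \eqref{eq:R} and $\chi\ge w/9$. This is \eqref{eq:goal}.
\end{proof}

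\subsection{An inequality in the half-plane}

\begin{proposition}\label{prop:half}
Let $T\ge\ell+C_1$. Let $(\xi_k)_{k\in\ZZ}$ be real numbers with $\xi_{k+1}-\xi_k\ge2\pi$ and $\xi_{k+K}=\xi_k+L$. Let $F(z)$ be $e^{iTz/2}$ times a rational function of $e^{2\pi iz/L}$ which is bounded as $y\to+\infty$. Assume that $F$ has poles only at the points $\xi_k$, of order at most $\ell$, and put $F_k=\lim_{z\to\xi_k}(z-\xi_k)^\ell F(z)$. Suppose that on the real axis
\begin{equation}\label{eq:W}
W(x):=-\partial_y|F|^2=\sum_{k\in\ZZ}\Bigl[\frac{A_k}{(x-\xi_k)^2}+\mu_k\Bigl(\frac1{x-\xi_{k+1}}-\frac1{x-\xi_k}\Bigr)\Bigr],
\end{equation}
where $A_k,\mu_k\ge0$ are $K$-periodic, and $\mu_k=0$ whenever $\xi_{k+1}-\xi_k>2\pi$. Then
\[
\sum_{k=1}^KA_k\ge\kappa\sum_{k=1}^K|F_k|^2 .
\]
\end{proposition}

\begin{proof}
On each strip $\xi_k\le x\le\xi_{k+1}$ place the translates by $\xi_k$ of $\widehat U$, $\widehat\beta$, $q\mathbf 1_J$, $H_\delta$ and $V_\delta$, with $\delta=\xi_{k+1}-\xi_k-2\pi$. This defines $L$-periodic functions $\widetilde U,\widetilde\beta,\widetilde q,\widetilde H,\widetilde V$. Now let $\af$ be the form \eqref{eq:form} with coefficients $\widetilde q,\widetilde\beta$, integrated over one period.

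Put $Z=|F|^2/\widetilde U$. By Lemma \ref{lem:U}(a), in $|x-\xi_k|<\pi$ this is the squared modulus of a function analytic up to the boundary, and $Z(\xi_k)=\kappa|F_k|^2$. In the inserted strips, $\nabla^2\log Z=q$ off the zeros of $F$. Since $U_x(\pi,y)=0$, the function $Z$ is $C^1$ and piecewise smooth. Thus
\[
\nabla^2Z\ge\widetilde qZ\quad\text{in }y>0,\qquad-\partial_yZ+\widetilde\beta Z=W/\widetilde U\quad\text{on }y=0 .
\]
As $y\to\infty$, the factors $e^{-Ty}$ in $|F|^2$ and $\widetilde U$ cancel, so $Z$ is bounded and $\nabla Z$ decays exponentially. The same is true of $\widetilde H$ for large $y$. Since $\widetilde H\ge0$, integration by parts gives $\af(\widetilde H,Z)\le\int_0^L\widetilde VW$.

On the other hand, $\widetilde H$ is a supersolution in each strip. Near the line $x=\xi_k$ it equals $G(z-\xi_k)$, which has a unit source at $\xi_k$. Since $Z\ge0$, we get $\af(\widetilde H,Z)\ge\sum_{k=1}^KZ(\xi_k)$. Inserting \eqref{eq:W} and unfolding the integral, we obtain
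\begin{equation}\label{eq:green}
\kappa\sum_{k=1}^K|F_k|^2\le\sum_{k=1}^K\Bigl[A_k\int_\RR\frac{\widetilde V(x)\,dx}{(x-\xi_k)^2}+\mu_k\int_\RR\widetilde V(x)\Bigl(\frac1{x-\xi_{k+1}}-\frac1{x-\xi_k}\Bigr)dx\Bigr].
\end{equation}

Apply \eqref{eq:laplace} to all the gaps on one side of $\xi_k$, and sum. The sum telescopes, and by the symmetry of $V_\delta$ it gives, for both signs,
\begin{equation}\label{eq:compare}
\int_0^\infty\widetilde V(\xi_k\pm x)\phi(x)\,dx\le\int_0^\infty V(x)\phi(x)\,dx
\end{equation}
with $\phi(x)=e^{-tx}$. By superposition, \eqref{eq:compare} also holds for
\[
\phi(x)=\frac1{x^2}=\int_0^\infty te^{-tx}dt\qquad\text{and}\qquad\phi(x)=\frac1x-\frac1{x+2\pi}=\int_0^\infty(1-e^{-2\pi t})e^{-tx}dt .
\]
The first choice and \eqref{eq:Vper} show that the coefficient of $A_k$ in \eqref{eq:green} is at most $1$. If $\mu_k>0$, then $\xi_{k+1}=\xi_k+2\pi$, and $\widetilde V(x)=V(x-\xi_k)$ between these two points. Use the second choice to the left of $\xi_k$ and to the right of $\xi_{k+1}$. By \eqref{eq:Vper}, the coefficient of $\mu_k$ is at most $0$.
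\end{proof}

\subsection{Proof of Theorem \ref{thm:confluent}}

Shifting $t$ multiplies each $a_k$ by a unimodular number, so we may sum over $t\in\{-N/2,\dots,N/2\}$. Take real representatives of the nodes with
\begin{equation}\label{eq:constraints}
\xi_{k+1}-\xi_k\ge\theta\quad(1\le k\le K),\qquad\xi_{k+K}:=\xi_k+2\pi,
\end{equation}
and write $p_k(t)=\sum_{j=0}^ma_{k,j}(it)^j$. The left side of \eqref{eq:confluent} is a Hermitian form $\mathcal E(\xi,a)$ in the $a_{k,j}$. Its entries are, up to sign, derivatives of the real kernel
\[
D(x)=\sum_te^{itx}=\frac{\sin((N+1)x/2)}{\sin(x/2)} .
\]
Hence it suffices to consider real $a_{k,j}$. Since $K\ell\le(N+2)\ell/T<N+2$, the underlying confluent Vandermonde matrix has full column rank, and the form is positive definite. The set \eqref{eq:constraints} is compact modulo translations. Therefore $\mathcal E$ attains a minimum $\lambda>0$ over all $(\xi,a)$ satisfying \eqref{eq:constraints} and $\sum_ka_{k,m}^2=1$. Fix a minimizer and put
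\[
F(z)=\sum_{k=1}^K\sum_{j=0}^ma_{k,j}\,\partial_\xi^j\Bigl[\frac{e^{i(N+1)(z-\xi)/2}}{\sin((z-\xi)/2)}\Bigr]_{\xi=\xi_k}=\tilde f(z)+if(z),
\]
where $\tilde f$ and $f$ are obtained by replacing the exponential by the cosine and the sine. Both are real on $\RR$. The function $f(z)=\sum a_{k,j}\partial_\xi^jD(z-\xi)|_{\xi=\xi_k}$ is entire, and the polar part of $\tilde f$ at $\xi_k$ is $\sum_j2\,j!\,a_{k,j}(z-\xi_k)^{-j-1}$.

Direct differentiation gives
\[
\frac{\partial\mathcal E}{\partial a_{k,j}}=2f^{(j)}(\xi_k),\qquad\frac{\partial\mathcal E}{\partial\xi_k}=2\sum_{j=0}^ma_{k,j}f^{(j+1)}(\xi_k).
\]
Minimality in $a$ implies
\begin{equation}\label{eq:EL}
f^{(j)}(\xi_k)=0\quad(0\le j<m),\qquad f^{(m)}(\xi_k)=\lambda a_{k,m}.
\end{equation}
The constraints \eqref{eq:constraints} are linear. So minimality in $\xi$ gives $K$-periodic multipliers $\mu_k\ge0$, which vanish when $\xi_{k+1}-\xi_k>\theta$, such that $4\,\partial\mathcal E/\partial\xi_k=\mu_{k-1}-\mu_k$.

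Consider the $2\pi$-periodic meromorphic function
\[
W=2(\tilde ff'-\tilde f'f)=-i\bigl(F^*F'-F(F^*)'\bigr),\qquad F^*=\tilde f-if .
\]
On the real axis $W=-\partial_y|F|^2$. By \eqref{eq:EL} its pole at $\xi_k$ is at most double, and the coefficient of $(z-\xi_k)^{-2}$ is
\[
A_k=4(2m+1)\lambda a_{k,m}^2 .
\]
Since $(\tilde ff)'$ has no residues,
\[
\Res_{\xi_k}W=4\Res_{\xi_k}(\tilde ff')=8\sum_ja_{k,j}f^{(j+1)}(\xi_k)=\mu_{k-1}-\mu_k .
\]
The function $F$ is $e^{i(N+2)z/2}$ times a rational function of $e^{iz}$ which is bounded as $y\to+\infty$. Also $F^*$ and its derivative are $O(e^{Ny/2})$. Hence $W\to0$ as $y\to+\infty$, and by symmetry as $y\to-\infty$. By Liouville's theorem, $W$ equals the series in \eqref{eq:W}.

Let $\Omega=2\pi/\theta$, so that $N+2=\Omega T$. We apply Proposition \ref{prop:half} to $F(z/\Omega)$ with the nodes $\Omega\xi_k$. This rescaling multiplies $A_k$ by $\Omega$, leaves $\mu_k$ unchanged, and gives $F_k=2\,m!\,a_{k,m}\Omega^{m+1}$. Thus $4(2m+1)\lambda\Omega\ge4(m!)^2\kappa\,\Omega^{2m+2}$, that is,
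\[
\lambda\ge\frac{\Omega^{2m+1}}{(2m+1)b_\ell^2}\prod_{j=-m}^m(T-1+j)=\frac{E_\ell(N,\theta)}{(2\ell-1)b_\ell^2}.
\]

For the equality case, let $N+2=(M+1)K$. Let $p$ be the monic polynomial of degree $m$ orthogonal to lower degrees on $\{K,2K,\dots,MK\}$. The norm of the discrete Chebyshev polynomials \cite[\S2.8]{Sze} is given by
\[
\sum_{n=1}^Mp(nK)^2=\frac{K^{2m}}{(2m+1)b_\ell^2}\prod_{j=-m}^m(M+j).
\]
Take $\xi_k=2\pi k/K$ and $p_k(t)=e^{i\xi_k}p(t+1)$. Then $\sum_kp_k(t)e^{it\xi_k}$ equals $Kp(t+1)$ if $K\mid t+1$, and vanishes otherwise. The left side of \eqref{eq:confluent} is $K^2\sum_{n=1}^Mp(nK)^2$, and $\sum|a_k|^2=K$, so equality holds. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:transfer}

From here on, only $m=\ell-1$ is kept from the notation of the preceding proofs. Take $C_2=C_1+1$. By increasing $C_3$ we may assume that $\varepsilon$ is smaller than any given absolute constant. Put $\delta=2\tau\Delta$. Since $N\theta\ge2\pi(T-2)\ge2\pi\ell$, we have
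\begin{equation}\label{eq:small}
N\delta=2\varepsilon,\qquad m\delta/\theta\le\varepsilon .
\end{equation}

Append points at spacing $\Delta$ to one end of each $\cl_k$, to obtain a $\Delta$-separated set $\cl_k'\supset\cl_k$ of exactly $\ell$ points and of diameter at most $\delta$. Choose a node $\xi_k\in\cl_k$ for each $k$; these nodes are $\theta$-separated. Define
\[
\Pi_k(x)=\prod_{x'\in\cl_k'\setminus\{\xi_k\}}\frac{e^{ix}-e^{ix'}}{e^{ix}-e^{i\xi_k}},\qquad
\omega(\xi_k)=\prod_{x'\in\cl_k'\setminus\{\xi_k\}}|e^{i\xi_k}-e^{ix'}| .
\]
Let $I_k$ be the arc of points for which $\xi_k$ is the nearest of the chosen nodes. For $x\in I_k$, write $\prod_j\Pi_j(x)=P(x)R(x)$ with $P=\Pi_k$ and $R=\prod_{j\ne k}\Pi_j$. Let $\PP_n$ be the span of $1,e^{ix},\dots,e^{inx}$, with the norm of $L^2(\TT,dx/2\pi)$.

\emph{Step 1: the near factor.} We claim that if $f\in\PP_N$ vanishes to order at least $m$ at every $\xi_k$, then
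\begin{equation}\label{eq:near}
\|Pf\|\le(1+C\varepsilon)\|f\| .
\end{equation}
On $I_k$ put $d=d(x,\xi_k)$, so that $|P|\le(1+2\delta/d)^m$. Let $\varrho=m/(20N)\ge2\delta$. Considering separately $d\ge\varrho$ and $d<\varrho$, we get
\[
|P|\le e^{40N\delta}+2m\delta(2\varrho)^{m-1}d^{-m}.
\]
Taylor's formula gives $|f(x)|d^{-m}\le\frac1{(m-1)!}\int_0^1|f^{(m)}(\xi_k+v(x-\xi_k))|\,dv$. By Minkowski's inequality on each $I_k$, and since $\int_0^1v^{-1/2}dv=2$,
\[
\|fd^{-m}\|\le\frac{2\|f^{(m)}\|}{(m-1)!}\le\frac{2N^m\|f\|}{(m-1)!}.
\]
The second term in the bound for $|P|$ therefore contributes at most $40N\delta\,m(e/10)^m\|f\|$. This proves \eqref{eq:near}.

\emph{Step 2: the far factor.} We claim that
\begin{equation}\label{eq:far}
\bigl|\log|R(x)|-\log|R(\eta)|\bigr|\le C\varepsilon\log\bigl(2+d(x,\eta)/\theta\bigr),\qquad x,\eta\in\TT .
\end{equation}
Every factor $\Pi_j$ of $R(x)$ has $d(x,\xi_j)\ge\theta/2$. At such points
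\[
\bigl|\log|\Pi_j(x)|\bigr|\le\frac{Cm\delta}{d(x,\xi_j)},\qquad\Bigl|\frac{d}{dx}\log|\Pi_j(x)|\Bigr|\le\frac{Cm\delta}{d(x,\xi_j)^2}.
\]
For the indices with $d(x,\xi_j)\le2d(x,\eta)+\theta$, apply the first bound to the factors present in $R(x)$ and in $R(\eta)$. As the $\xi_j$ are $\theta$-separated, the total is at most $C(m\delta/\theta)\log(2+d(x,\eta)/\theta)$. The other factors are present in both products. Integrating the second bound from $x$ to $\eta$ shows that they contribute at most $Cm\delta/\theta$ in all. Now \eqref{eq:far} follows from \eqref{eq:small}.

Let $n=\lceil\varepsilon/\theta\rceil$ and $\chi(x)=n^{-1/2}\sum_{t=0}^{n-1}e^{itx}$. Then $\|\chi\|=1$ and $|\chi(x)|^2\le\min(n,\pi^2/(nx^2))$ for $|x|\le\pi$. Hence
\[
\int_{-\pi}^\pi|\chi(x)|^2\bigl(2+|x|/\theta\bigr)^{1/2}\frac{dx}{2\pi}\le C\bigl(1+(n\theta)^{-1/2}\bigr)\le C\varepsilon^{-1/2}.
\]
By \eqref{eq:far} and Jensen's inequality, for every $x$ and both signs,
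\begin{equation}\label{eq:B}
\int_\TT|\chi(x-\eta)|^2\Bigl|\frac{R(x)}{R(\eta)}\Bigr|^{\pm2}\frac{d\eta}{2\pi}\le(C/\varepsilon)^{C\varepsilon}\le B:=1+C\varepsilon\log\frac1\varepsilon .
\end{equation}

\emph{Step 3: interpolation.} Let $N'=N-n+1$. Then $(N'+2)\theta/2\pi\ge T-\varepsilon\ge\ell+C_1$, so Theorem \ref{thm:confluent} applies with $N'$ in place of $N$. Put
\[
\lambda'=\frac{E_\ell(N',\theta)}{(2\ell-1)\,b_\ell^2\,(m!)^2}.
\]
For $v\in\CC^K$, the theorem says that the functional $\sum a_{k,j}(it)^je^{it\xi_k}\mapsto m!\sum_kv_ka_{k,m}$, defined on a subspace of $\CC^{N'+1}$, has squared norm at most $\|v\|^2/\lambda'$. Write it as the bilinear pairing with a vector of least norm, and use the entries of this vector as Fourier coefficients. We obtain $f\in\PP_{N'}$, depending linearly on $v$, such that
\begin{equation}\label{eq:interp}
f(x)=v_k(x-\xi_k)^m+O(|x-\xi_k|^{m+1})\quad\text{for all }k,\qquad\|f\|^2\le\|v\|^2/\lambda' .
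\end{equation}

Fix $v$. For $\eta\in\TT$, let $f_\eta$ be the polynomial \eqref{eq:interp} for the data $v_k\overline{\chi(\xi_k-\eta)}R(\eta)/R(\xi_k)$. Put
\[
\Phi(x)=P(x)R(x)\int_\TT\frac{\chi(x-\eta)f_\eta(x)}{R(\eta)}\,\frac{d\eta}{2\pi}.
\]
The integral belongs to $\PP_N$ and vanishes to order at least $m$ at each $\xi_k$. Since $PR=\prod_j\Pi_j$, we have $\Phi\in\PP_N$. Moreover, $\Phi=0$ on $\cl_k'\setminus\{\xi_k\}$, and $\Phi(\xi_k)$ equals $v_k\omega(\xi_k)$ times a unimodular number independent of $v$. By the Cauchy--Schwarz inequality and \eqref{eq:near}, \eqref{eq:B}, \eqref{eq:interp},
\[
\|\Phi\|^2\le B\int_\TT\|Pf_\eta\|^2\frac{d\eta}{2\pi}\le\frac{B^2(1+C\varepsilon)}{\lambda'}\|v\|^2 .
\]
For $\cv=(c_x)_{x\in\xv}$ we have $|\sum_xc_x\Phi(x)|\le\|\Phi\|\,\|\VV_N(\xv)\cv\|$. As $v$ is arbitrary,
\begin{equation}\label{eq:choice}
\sum_{k=1}^K|c_{\xi_k}|^2\omega(\xi_k)^2\le\frac{B^2(1+C\varepsilon)}{\lambda'}\|\VV_N(\xv)\cv\|^2 .
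\end{equation}

\emph{Step 4: averaging.} Inequality \eqref{eq:choice} holds for every choice of the nodes $\xi_k\in\cl_k$. Choose $\xi_k=x$ with probability $\omega(x)^{-2}/S_k$, where $S_k=\sum_{x\in\cl_k}\omega(x)^{-2}$. The expectation of the left side is $\sum_kS_k^{-1}\sum_{x\in\cl_k}|c_x|^2$. If $x$ has exactly $j$ points of $\cl_k'$ on its left, then $\omega(x)\ge(1-\delta^2/24)^m\,j!\,(m-j)!\,\Delta^m$. Since $m\delta^2\le C\varepsilon$,
\[
S_k\le\frac{1+C\varepsilon}{(m!)^2\Delta^{2m}}\sum_{j=0}^m\binom mj^2=\frac{(1+C\varepsilon)\,b_\ell}{(m!)^2\Delta^{2m}} .
\]
Therefore
\[
\sigma_{\min}^2(\VV_N(\xv))\ge\Bigl(1-C\varepsilon\log\frac1\varepsilon\Bigr)\frac{E_\ell(N',\theta)}{(2\ell-1)b_\ell^3}\,\Delta^{2m}.
\]
Finally, $E_\ell(N',\theta)/E_\ell(N,\theta)\ge\prod_{j=2-\ell}^{\ell}\bigl(1-\varepsilon/(T-j)\bigr)\ge1-C\varepsilon\log\ell$. This proves \eqref{eq:main}. \qed

\subsection{Proofs of Theorem \ref{thm:sharp}, Corollary \ref{cor:exp} and Theorem \ref{thm:prolate}}

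\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bounds follow from Theorem \ref{thm:main}. Let $K\mid N+2$, and let $p$ be the polynomial from the equality case of Theorem \ref{thm:confluent}. Define $c_0,\dots,c_m$ by
\[
\sum_{j=0}^mc_je^{ij\Delta t}=p\Bigl(\frac{e^{i\Delta t}-1}{i\Delta}+1\Bigr).
\]
As $\Delta\to0$, this sum tends to $p(t+1)$, and $\Delta^m|c_j|\to\binom mj$. Give the node $2\pi k/K+j\Delta$ the coefficient $e^{2\pi ik/K}c_j$. The resulting vector $\cv$ satisfies
\[
\Delta^{2m}\|\cv\|^2\to Kb_\ell,\qquad\|\VV_N(\xv_{K,\Delta})\cv\|^2\to\frac{KE_\ell(N,2\pi/K)}{(2\ell-1)b_\ell^2},
\]
which gives the matching upper bound. If $K\nmid N+2$, add fewer than $K$ rows to reach the divisible case. This does not decrease $\sigma_{\min}$, and it multiplies $E_\ell$ by at most $\prod_{j=2-\ell}^{\ell}(T_0+1-j)/(T_0-j)=(T_0+\ell-1)/(T_0-\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
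For small $C_4$, the first factor in \eqref{eq:main} is at least $1/2$. Since $T-1\ge\ell$,
\[
\frac{E_\ell(N,\theta)}{(N+2)^{2m+1}}=\Bigl(1-\frac1T\Bigr)^{2m+1}\prod_{j=1}^m\Bigl(1-\frac{j^2}{(T-1)^2}\Bigr)\ge e^{-2}\frac{(2\ell-1)!}{\ell^{2\ell-1}}\ge c\Bigl(\frac2e\Bigr)^{2m}.
\]
It remains to use $(2m+1)b_\ell^3\le64^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prolate}]
We use the limiting argument of \cite[Section 6.4]{BG}. After conjugation by a diagonal unitary matrix, $(2N)^{-1}\VV_{2N}(\xv/N)^*\VV_{2N}(\xv/N)$ is a Riemann sum for $\GG(\xv)$. Hence $(2N)^{-1}\sigma^2_{\min}(\VV_{2N}(\xv/N))\to\lambda_{\min}(\GG(\xv))$. For large $N$, the set $\xv/N$ is a $(\Delta/N,\theta/N,s,\ell,\tau)_\TT$-clustered configuration. With $2N$ in place of $N$, its parameters \eqref{eq:params} satisfy $T\ge\theta/\pi$ and $\varepsilon=\varepsilon'$. Apply Theorem \ref{thm:main}, and note that $(2N)^{1-2\ell}E_\ell(2N,\theta/N)\to\prod_{j=2-\ell}^{\ell}(1-\pi j/\theta)$.
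\end{proof}

\section{Entire spectrum}\label{sec:spectrum}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\VV_N(\xv)$. As in \cite[Section 7]{BG}, let $q_n$ be the number of clusters with at least $n$ points. The next theorem replaces the constants of \cite[Theorem 7.2]{BG} by those of Theorem \ref{thm:main}. Its condition on $T$ involves only the level $n$, and not the largest cluster size.

\begin{theorem}
Let $\xv$ be a $(\Delta,\theta,s,\ell,\tau)_\TT$-clustered configuration with $\varepsilon\le1$. If $2\le n\le\ell$ and $T\ge n+C_2$, then
\[
\sigma_{q_1+\dots+q_n}^2\ge\Bigl(1-C_3\,\varepsilon\log\frac n\varepsilon\Bigr)\frac{E_n(N,\theta)}{(2n-1)\,b_n^3}\,\Delta^{2n-2}.
\]
\end{theorem}

\begin{proof}
Keep $\min(n,|\cl_k|)$ nodes of each cluster. The resulting set $\xv'$ has $q_1+\dots+q_n$ points, and it is a clustered configuration with $n$ in place of $\ell$. By the Courant--Fischer principle, $\sigma_{q_1+\dots+q_n}\ge\sigma_{\min}(\VV_N(\xv'))$. Apply Theorem \ref{thm:main} to $\xv'$.
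\end{proof}

For the parameters of Theorem \ref{thm:sharp} with $K\mid N+2$ and $n$ in place of $\ell$, this bound is asymptotically attained by equally spaced equispaced clusters of exactly $n$ points.

\begin{thebibliography}{99}

\bibitem{AS} L.~D. Abreu and M.~Speckbacher. Optimal concentration in the Paley--Wiener space. arXiv:2607.19192, 2026.

\bibitem{AB} C.~Aubel and H.~B\"olcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. \emph{Appl. Comput. Harmon. Anal.}, 47:53--86, 2019.

\bibitem{Bar} A.~H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? \emph{SIAM Rev.}, 64:105--131, 2022.

\bibitem{BDGY1} D.~Batenkov, L.~Demanet, G.~Goldman, and Y.~Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. \emph{SIAM J. Matrix Anal. Appl.}, 41:199--220, 2020.

\bibitem{BDGY2} D.~Batenkov, B.~Diederichs, G.~Goldman, and Y.~Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.}, 609:37--72, 2021.

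\bibitem{BG} D.~Batenkov and G.~Goldman. Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime. \emph{Appl. Comput. Harmon. Anal.}, 55:426--439, 2021. arXiv:2107.09326.

\bibitem{CLZ} L.~Chen, R.~Lin, and H.~Zhang. Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling. arXiv:2608.21960, 2026.

\bibitem{Don} D.~L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.}, 23:1309--1331, 1992.

\bibitem{KN} S.~Kunis and D.~Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.}, 604:1--20, 2020.

\bibitem{Li} W.~Li. Multiscale estimates for the condition number of non-harmonic Fourier matrices. arXiv:2308.00617.

\bibitem{LL} W.~Li and W.~Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. \emph{Appl. Comput. Harmon. Anal.}, 51:118--156, 2021.

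\bibitem{Moi} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{Proc. 47th ACM Symposium on Theory of Computing}, pages 821--830, 2015.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc. (2)}, 8:73--82, 1974.

\bibitem{PL} E.~Preissmann and O.~L\'ev\^eque. On generalized weighted Hilbert matrices. arXiv:1303.1085, 2013.

\bibitem{SU} R.~Shah and J.~Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135, 2026.

\bibitem{Sle} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. \emph{Bell System Tech. J.}, 57:1371--1430, 1978.

\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\end{thebibliography}
\end{document}
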